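# Rational Sparse Autoencoders of Optimal Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders (SAEs) with a trainable rational activation can reconstruct better than JumpReLU and TopK at the same expected sparsity $k$. Yin, Tang, Townsend and Yu (2026) proved an advantage linear in $k$, but their theorem gives no bound on the degree of the activation. We determine the degree that this advantage requires. Under weaker assumptions we obtain twice their linear gain, with the safe denominator used in training and with degree bounds that do not involve the width, the input dimension or $k$.

The degree is governed by a resolution $L$, which measures how rapidly the mean residual varies with the pre-activation. The optimal order is $L$ for TopK and $L\min\{K,L\}$ for support-preserving upgrades of JumpReLU with $K$ distinct thresholds. It is $e^{\Theta(L)}$ when each feature needs its own correction, a case the earlier theorem does not cover. With a common threshold, the fixed type $(5,4)$ already gives a gain linear in $k$, with a constant depending on $L$.

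## 1 Introduction

Sparse autoencoders write the activations of a language model as sparse combinations of learned directions, and they are widely used in interpretability (Bricken et al., 2023). Their accuracy at a given sparsity depends on the encoder nonlinearity. Two common choices are TopK (Gao et al., 2025) and JumpReLU (Rajamanoharan et al., 2024). Both pass a selected pre-activation through unchanged, so neither corrects a bias that depends nonlinearly on it.

The *Rational Sparse Autoencoder* (RSAE) learns such a correction with one rational function shared by all features. Under stability and persistence assumptions, Yin et al. (2026, Theorem 2) prove that an RSAE lowers the reconstruction risk by $g_0k-\varepsilon$ against JumpReLU and by $g_0k-c\sqrt k-\varepsilon$ against TopK. To our knowledge this is the strongest guarantee of its kind. It leaves two gaps between theory and practice. The activation comes from the Stone–Weierstrass theorem, and for JumpReLU it stores a separate response for every feature, so its degree is uncontrolled. Its denominator is also not shown to have the safe form that defines the architecture. Their experiments use a safe activation of type $(9,8)$.

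**Contributions.** We prove the advantage for safe activations of explicit degree, with $2g_0$ in place of $g_0$ and no $\varepsilon$ (Theorem 2). We extend it to biases that differ between features and may cancel when pooled (Theorem 3). We prove matching lower bounds (Theorem 4). For fixed assumption constants, the worst-case degree needed for a fixed gain per active feature is as follows.

| Setting | Sufficient | Necessary |
|---|---|---|
| TopK, or JumpReLU with one threshold | $40L+3$ | $\Omega(L)$ |
| JumpReLU with $K$ thresholds of bounded ratio, support preserved | $O(L\min\{K,L\})$ | $\Omega(L\min\{K,L\})$ |
| Featurewise corrections | $e^{O(L)}$ | $e^{\Omega(L)}$ |

The resolution $L$ is finite on every instance covered by the earlier theorem, so it adds no hypothesis. We also give guarantees at types $(3,2)$ and $(5,4)$, both contained in the type used in practice (Theorems 1 and 2(c)).

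## 2 Preliminaries and Related Work

**Sparse autoencoders.** Let $Y\in L^2(\Omega;\mathbb R^d)$ be the input minus the decoder bias. Let $S=WY+b\in\mathbb R^M$ be the scores, and let $D=[d_1,\dots,d_M]$ be a decoder with unit columns. The risk of a code $z$ is
$$\mathcal R(z)=\mathbb E\|Y-Dz\|_2^2.$$
For thresholds $\theta_j>0$, put
$$A_j=\mathbf 1\{S_j>\theta_j\},\qquad z^0_j=S_jA_j,\qquad k=\sum_j\mathbb EA_j>0.$$
The JumpReLU baseline is $z^{\rm base}=z^0$. The TopK baseline keeps the $k$ largest scores. In that case we assume, as Yin et al. do, that a common threshold $\theta_j=\tau>0$ has expected count $k$, and we use it to define $A_j$ and $z^0$.

We write $K$ for the number of distinct thresholds, $\bar\theta=\max_j\theta_j$, and $\Delta=\bar\theta/\min_j\theta_j$. The letter $C$ denotes positive absolute constants, which may change from line to line.

**Rational activations.** An RSAE has affine scores $\widehat S=\widehat WY+\widehat b$ and code
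$$z^{\rm Rat}_j=[r(\widehat S_j)]_+,\qquad r(t)=\frac{P(t)}{Q(|t|)},\tag{1}$$
where $P,Q$ are polynomials, $Q$ has nonnegative coefficients, and $Q(0)=1$. This is the *safe* form of Yin et al., a variant of the Padé activation unit of Molina et al. (2020). We absorb their input and output scales into the coefficients.

The activation has *type* $(p,q)$ if $\deg P\le p$ and $\deg Q\le q$, and *degree* $n$ if it has type $(n,n)$. We call the RSAE *support-preserving* if each $\widehat S_j$ is an affine function of $S_j$ and $\mathbf 1\{z_j^{\rm Rat}>0\}=A_j$ almost surely. It then has width $M$ and $\mathbb E\|z^{\rm Rat}\|_0=k$. The constructions of Yin et al. have this property.

**Rational networks and calibration.** Telgarsky (2017), Boullé et al. (2020) and Tang and Townsend (2026) compare rational and standard networks in the uniform norm. The first version of the RSAE paper (Yin and Yu, 2026) approximates SAE gates on compact domains. Those results concern imitation of a given activation or network, whereas we seek a smaller risk.

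We take from Yin et al. (2026) the pooled law, the multiplicative perturbation, and the device of sending features to different scales of one activation. Storing many functions in one activation goes back at least to Maiorov and Pinkus (1999). Our fixed-degree version resembles the toric degenerations of Bézier curves (Craciun et al., 2010). Testing residuals against Lipschitz functions is the idea behind smooth calibration, whose relation to post-processing gains is due to Błasiok et al. (2023). Our rounding step is a form of Maurey's sampling argument (Pisier, 1981).

## 3 Rational Sparse Autoencoders of Bounded Degree

The first result needs no assumption on the residual. It uses the *re-gauging* in the algorithm of Yin et al., which replaces $(S_j,d_j)$ by $(S_j/\theta_j,\theta_jd_j)$. This makes every threshold equal to one and leaves the JumpReLU reconstruction unchanged.

**Theorem 1 (JumpReLU non-inferiority).** *Consider any re-gauged JumpReLU SAE, and keep its decoder.*

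*(a) Its code is an $L^2$ limit of support-preserving RSAE codes of type $(3,2)$.*

*(b) If a code $(f(S_j)A_j)_j$ has strictly smaller risk for some measurable $f$, then so does a support-preserving RSAE of type $(5,4)$.*

For the quantitative results we keep the original decoder, including its column norms. Following Yin et al., let
$$z_j^{\rm A}=\alpha(S_j-\beta)A_j$$
minimize the risk over $\alpha\ge0$, with $\beta=0$ for JumpReLU and $\beta\in\{0,\tau\}$ for TopK. Ties go to $\beta=0$ and then to the smallest $\alpha$. The pooled law of an active feature is
$$\mathbb E_*F(J,S_J,Z_J,R_J)=\frac1k\sum_j\mathbb E\Big[A_jF\big(j,S_j,z_j^{\rm A},d_j^{\mathsf T}(Y-Dz^{\rm A})\big)\Big].$$
Define
$$\ell=\mathbb E_*[Z_JR_J\mid S_J],\qquad a=\mathbb E_*|\ell|,\qquad X_j^\phi=z_j^{\rm A}\phi(S_j).$$

**Assumption 1 (Stability).** *There are $\zeta,q_0>0$ and $c\ge0$ such that*
$$\mathbb E_*Z_J^2\le\zeta^2,\qquad \mathbb E\|DX^\phi\|_2^2\le q_0k,\qquad \mathcal R(z^0)\le\mathcal R(z^{\rm base})+c\sqrt k$$
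*for all measurable $\phi$ with $|\phi|\le1$. For JumpReLU, $c=0$.*

**Assumption 2 (First-moment persistence).** *$a\ge a_0>0$.*

Put
$$g_0=\min\{a_0/8,\ a_0^2/(4q_0)\}.$$
The assumptions of Yin et al. imply these two, with the same values of $g_0$ and $c$ as in their theorem (Appendix A.1).

Let $\Phi_L$ consist of the functions $\phi:[0,\infty)\to[-1,1]$ with
$$|\phi(s)-\phi(s')|\le L\,|\arctan(s/\bar\theta)-\arctan(s'/\bar\theta)|.$$
The **resolution** of the instance is the least integer $L\ge1$ such that
$$\mathbb E_*[\phi(S_J)\ell]\ge\tfrac78a\quad\text{for some }\phi\in\Phi_L.\tag{2}$$
It is finite. Indeed, Lipschitz functions are dense in $L^1$ of any finite Borel measure on $[0,\pi/2]$, so we may approximate $\operatorname{sign}\ell$ and clip to $[-1,1]$.

**Theorem 2 (Same-budget advantage with explicit degree).** *Under Assumptions 1 and 2, there is a support-preserving RSAE of the safe form (1), with the same decoder, such that*
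$$\mathcal R(z^{\rm base})-\mathcal R(z^{\rm Rat})>2g_0k-c\sqrt k.\tag{3}$$

*(a) If $K=1$, and in particular for TopK, type $(40L+3,\,40L+2)$ suffices.*

*(b) For every $K$, degree $\min\{88KL,\ C_1L^2\}$ suffices, where $C_1$ depends only on $\Delta$ and $\zeta^2/g_0$.*

*(c) If $K=1$, type $(5,4)$ suffices when $2g_0$ is replaced by $e^{-CL}g_0$ in (3).*

In (a) and (c) the only change to the encoder is the common map $\widehat S_j=S_j/\bar\theta-1$. Their proofs do not use the column norms. They therefore apply to any JumpReLU SAE whose re-gauged version satisfies the assumptions. The original formulation, with an ordinary rational function and an unchanged TopK encoder, follows from (3) by a limit (Remark A.6).

Pooling can hide a bias, since one feature may overshoot at a score where another undershoots. In the *featurewise* versions of the assumptions and of (2), we replace $\phi(S_j)$ by $\phi_j(S_j)$, with one function per feature, and replace $\ell$ by $\mathbb E_*[Z_JR_J\mid J,S_J]$. This weakens persistence and strengthens stability.

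**Theorem 3 (Featurewise advantage).** *Suppose the featurewise assumptions hold, and let $L$ be the featurewise resolution. Then (3) holds for a support-preserving RSAE with the same decoder and one shared safe activation of degree at most $C_2e^{CL}$. Here $C_2$ depends only on $\Delta$ and $\zeta^2/g_0$.*

All three growth rates are optimal.

**Theorem 4 (Degree lower bounds).** *Let $m$ be a positive multiple of $4$. In each case below there are instances with arbitrarily large $k$, resolution at most $Cm$, $\Delta\le2$, $c=0$, and absolute constants $a_0,q_0,\zeta$. On these instances, an RSAE of degree $n\ge1$ with the same decoder can lower the baseline risk by $\gamma k$, where $0<\gamma\le1$, only if the stated bound holds.*

*(a) $K=1$, and the baseline is both a TopK and a JumpReLU code. Then $n\ge\gamma m/32$. This holds for arbitrary affine encoders, with no sparsity constraint, even if each feature has its own activation.*

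*(b) The baseline is JumpReLU with any prescribed number $K\le m$ of thresholds, and the RSAE is support-preserving. Then $n\ge\gamma^6Km/C$.*

*(c) The assumptions and the resolution are featurewise, and $K=1$. Then $n\ge e^{\gamma^2m/C}/(2m)$, for arbitrary affine encoders and with no sparsity constraint.*

*The bounds also hold for ordinary rational activations without real poles.*

The instances in (a) and (b) satisfy the original JumpReLU assumptions of Yin et al. with absolute constants. Those constants alone therefore cannot bound the degree, and a further parameter such as $L$ is needed.

The proofs are in Appendices A.2–A.5.

## 4 Construction

**Step 1: Calibration.** Smooth the function in (2) into a polynomial $\psi$ of degree $20L$ in the variable $1/(1+s^2/\bar\theta^2)$. Multiply each active coefficient by $1+\lambda\psi(S_j)$. A suitable $\lambda\le1/2$ lowers the risk by at least $\frac94g_0k$.

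**Step 2: Realization.** The absolute value in (1) lets us reproduce a jump at fixed degree. The basic example is a softsign-type gate:
$$\left[\frac{t(1+t)^2}{(\epsilon+|t|)(1+|t|)}\right]_+\ \nearrow\ (1+t)\mathbf 1\{t>0\}\qquad(\epsilon\downarrow0).$$
With several thresholds, each threshold needs its own shift of the calibrated response. We store these shifts at widely separated scales.

When there are many thresholds, rounding them to a grid is not enough, because Assumption 1 does not control how the rounding errors add up in the decoder. We instead write every shift as an *exact* average of rescalings of $O(L)$ positive rational functions. Each feature draws one of them independently. The errors then have mean zero, and all their cross terms vanish in expectation, whatever the decoder.

## 5 Conclusion

The reconstruction advantage of the RSAE holds in the safe architecture, with a degree controlled by the resolution of the residual. The optimal degree is linear in the resolution for one threshold, quadratic for many thresholds, and exponential for featurewise corrections.

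**Limitations.** These are existence results for population risk with a fixed decoder. We do not analyze training or measure $L$ on language models. The coefficients and encoder scales can be very large, especially when several responses are stored. We do not improve the TopK cost $c\sqrt k$, and we do not claim that the factor $e^{-CL}$ in Theorem 2(c) is sharp. The quadratic lower bound is proved only for support-preserving RSAEs. The instances in Theorem 4(a) and (c) are discrete, which our setting allows but the TopK setting of Yin et al. excludes.

## A Theoretical Derivation

### A.1 Assumptions and the Calibration Gain

Write $T=Z_JR_J$. Yin et al. assume
$$\mathbb E_*Z_J^2\le\zeta^2,\qquad \mathbb E\|DX^\phi\|_2^2\le\bar\kappa_X\,\mathbb E\|X^\phi\|_2^2,$$
$$\mathbb E_*T^2\ge\sigma^2,\qquad \mathbb E_*T^4\le C_Q(\mathbb E_*T^2)^2,\qquad \mathbb E_*\ell^2\ge\rho\,\mathbb E_*T^2.\tag{4}$$
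The first line gives $q_0=\bar\kappa_X\zeta^2$. As they observe, Hölder's and Jensen's inequalities turn the second line into
$$a\ge\frac{(\mathbb E_*\ell^2)^{3/2}}{(\mathbb E_*\ell^4)^{1/2}}\ge\frac{\sigma\rho^{3/2}}{\sqrt{C_Q}}=a_0.$$

For TopK they also assume $\operatorname{Var}(\sum_jA_j)\le\bar\kappa_Nk$ and $\sup_i\|H_i-h\|_{L^p}\le B$ for some $p>2$ and some constant $h$. Here $H_i$ is the decrease in squared error when the $i$th largest score is added to the preceding ones. Their Lemma A.5 then gives
$$|\mathcal R(z^0)-\mathcal R(z^{\rm base})|\le c_pB\sqrt{\bar\kappa_Nk},$$
with $c_p$ depending only on $p$. Thus their hypotheses imply Assumptions 1 and 2 with their own $g_0$ and $c$.

We next record the effect of a perturbation. Expanding the square gives
$$\mathcal R(z^{\rm A})-\mathcal R(z^{\rm A}+\lambda X^\psi)=2\lambda k\,\mathbb E_*[\psi(S_J)\ell]-\lambda^2\,\mathbb E\|DX^\psi\|_2^2.$$
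If $|\psi|\le1$ and $\mathbb E_*[\psi(S_J)\ell]\ge x>0$, then $\lambda=\min\{1/2,x/q_0\}$ yields
$$\mathcal R(z^{\rm A})-\mathcal R(z^{\rm A}+\lambda X^\psi)\ge k\min\{x/2,\ x^2/q_0\}.\tag{5}$$

We have $\mathcal R(z^{\rm A})\le\mathcal R(z^0)\le\mathcal R(z^{\rm base})+c\sqrt k$. For Theorems 2 and 3 it therefore suffices to bound the gain over $z^{\rm A}$. Assumption 2 forces $\alpha>0$. Dividing the scores, the thresholds and $\beta$ by $\bar\theta$, and multiplying $\alpha$ by $\bar\theta$, changes neither $z^{\rm A}$ nor $L$. In those proofs we accordingly take $\bar\theta=1$.

We will also use the following bound, valid for $n\ge1$ with $C_0=13$:
$$\sum_{i=0}^n|p_i|\le C_0^{\,n}\max_{0\le y\le1}\Big|\sum_{i=0}^np_iy^i\Big|.\tag{6}$$
To see it, expand in the Chebyshev polynomials $T_i(2y-1)$. The constant coefficient is at most the maximum in absolute value, and the others are at most twice the maximum. The absolute values of the monomial coefficients of $T_i(2y-1)$ sum to $T_i(3)\le6^i$.

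### A.2 Same-Budget Advantage with a Common Threshold

**Lemma A.1 (A gate of fixed degree).** *Let all thresholds equal $1$, let $\beta\in\{0,1\}$, and let $\xi>0$. Let $p$ be a polynomial of degree at most $n$ that is positive on $[0,1]$, and put $\mu(s)=p(1/(1+\xi s^2))$. Then the code $((S_j-\beta)\mu(S_j)A_j)_j$ is an $L^2$ limit of support-preserving RSAE codes of type $(2n+3,2n+2)$, with $\widehat S_j=S_j-1$.*

*Proof.* Write $\mu=N/V$ with $V(s)=(1+\xi s^2)^n$. Then $\deg N\le2n$, $N>0$ on $\mathbb R$, and $V(1+t)$ has nonnegative coefficients. If $\beta=1$, the activation $tN(1+t)/V(1+|t|)$ gives the code exactly. If $\beta=0$, take
$$r_\epsilon(t)=\frac{t(1+t)^2N(1+t)}{(\epsilon+|t|)(1+|t|)V(1+|t|)}.$$
Both have the form (1) once the constant term of the denominator is normalized. We have $r_\epsilon(t)\le0$ for $t\le0$. For $t>0$,
$$r_\epsilon(t)=\frac{t}{\epsilon+t}(1+t)\mu(1+t)>0.$$
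Since $\mu$ is bounded and $S_j\in L^2$, dominated convergence applies as $\epsilon\downarrow0$. ∎

Put $y(s)=1/(1+s^2)$. For $x\ge0$ define
$$\psi_x(s)=\frac1{1+xy(s)}=1-\frac{x}{1+x}\cdot\frac1{1+s^2/(1+x)}.\tag{7}$$
Then $0<\psi_x\le1$. For $|\lambda|\le1/2$, Lemma A.1 applies to $\mu=1+\lambda\psi_x$ with $n=1$, which gives type $(5,4)$.

**Proof of Theorem 1.** Part (a) is Lemma A.1 with $n=0$, $p=1$ and $\beta=0$.

For (b), define a finite signed measure on $(1,\infty)$ by
$$\Lambda(E)=\sum_j\mathbb E\big[z_j^0\,d_j^{\mathsf T}(Y-Dz^0)\,\mathbf 1\{S_j\in E\}\big].$$
We may take $f$ to have square-integrable coordinates $f(S_j)A_j$; this is our convention for comparison codes. If $\Lambda=0$, expanding the square shows that the gain of this code is at most $2\int(f(s)/s-1)\,d\Lambda=0$. Hence $\Lambda\ne0$.

Suppose $\int\psi_x\,d\Lambda=0$ for all small $x\ge0$. Expanding in powers of $x$ shows that all moments $\int y^i\,d\Lambda$ vanish. Since $y$ is injective on $(1,\infty)$, the Weierstrass theorem gives $\Lambda=0$, a contradiction.

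Choose $x$ with $\int\psi_x\,d\Lambda\ne0$. The code $z_j^0(1+\lambda\psi_x(S_j))$ has gain $2\lambda\int\psi_x\,d\Lambda-O(\lambda^2)$. This is positive for a small $\lambda$ of the right sign. Apply Lemma A.1 and the continuity of $\mathcal R$ on $L^2$. ∎

**Lemma A.2 (Polynomial calibration).** *Let $\bar\theta=1$, $\phi\in\Phi_L$ and $n\ge1$. There is a polynomial $p$ of degree at most $n$, with $|p|\le1$ on $[0,1]$, such that*
$$\sup_{s\ge0}|\phi(s)-p(y(s))|\le\frac{\pi^2L}{4n+8}.$$

*Proof.* In the variable $\omega=2\arctan s$, the function $\phi$ extends to an even, $2\pi$-periodic, $(L/2)$-Lipschitz function. We convolve it with the Fejér–Korovkin kernel $\mathcal K_n$ (Korovkin, 1960). This kernel is an even nonnegative trigonometric polynomial of degree $n$ with
$$\int_{-\pi}^{\pi}\mathcal K_n=1,\qquad\int_{-\pi}^{\pi}\mathcal K_n(\omega)\cos\omega\,d\omega=\cos\frac{\pi}{n+2}.$$
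The inequality $|\omega|\le\pi|\sin(\omega/2)|$ and Cauchy–Schwarz give
$$\int_{-\pi}^\pi|\omega|\,\mathcal K_n(\omega)\,d\omega\le\pi\sin\frac{\pi}{2n+4}\le\frac{\pi^2}{2n+4}.$$
So the convolution has the stated error and is bounded by $1$. It is even, and hence a polynomial of degree at most $n$ in $\cos\omega=2y(s)-1$. ∎

**Proof of Theorem 2(a).** Apply Lemma A.2 with $n=20L$ to the function in (2). Since $\pi^2/80<1/8$, the resulting function $\psi=p\circ y$ satisfies
$$|\psi|\le1,\qquad\mathbb E_*[\psi(S_J)\ell]\ge\tfrac34a.\tag{8}$$
By (5), there is $\lambda\in(0,1/2]$ such that $\bar z=z^{\rm A}+\lambda X^\psi$ satisfies
$$\mathcal R(z^{\rm A})-\mathcal R(\bar z)\ge k\min\Big\{\frac{3a_0}8,\frac{9a_0^2}{16q_0}\Big\}\ge\frac94g_0k.\tag{9}$$
Apply Lemma A.1 with $\mu=1+\lambda\psi$, and absorb $\alpha$ into the numerator. A sufficiently close approximant has gain greater than $2g_0k$. ∎

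**Proof of Theorem 2(c).** Keep $n=20L$ and put $m_i=\mathbb E_*[y(S_J)^i\ell]$, so that $|m_i|\le a$. By (6) and (8),
$$\tfrac34a\le C_0^{\,n}\max_{i\le n}|m_i|.$$
Let $x_0=1/(8C_0^3)$, and define
$$h(x)=\mathbb E_*[\psi_x(S_J)\ell]=\sum_{i\ge0}(-x)^im_i,\qquad h_*=\max_{0\le x\le x_0}|h(x)|.$$
The Taylor polynomial of $h$ of degree $2n$ is bounded on $[0,x_0]$ by $h_*+2ax_0^{2n+1}$. Rescale this interval to $[0,1]$ and apply (6). For $i\le n$ we obtain
$$|m_i|\le x_0^{-n}C_0^{2n}\big(h_*+2ax_0^{2n+1}\big).$$
Therefore
$$\tfrac34a\le(C_0^3/x_0)^nh_*+2ax_08^{-n}\le(C_0^3/x_0)^nh_*+\tfrac14a.$$
It follows that $h_*\ge e^{-CL}a_0$. Apply (5) to the function $\pm\psi_x$ that attains $h_*$. The gain is at least $4e^{-2CL}g_0k$. By (7) and Lemma A.1, an RSAE of type $(5,4)$ attains more than a quarter of this amount. ∎

### A.3 Same-Budget Advantage with Per-Feature Thresholds

A *profile of degree $m$* is a function $F=N/V$ on $[0,\infty)$ with the following properties:

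- $N$ and $V$ are polynomials of degree at most $m$;
- $V$ has nonnegative coefficients and $V(0)>0$;
- $N>0$ on $[0,\infty)$, and $F(u)=O(u)$ as $u\to\infty$.

Write $U_j=S_j-\theta_j$.

**Lemma A.3 (Storing profiles in one activation).** *Let $F_1,\dots,F_B$ be profiles of degree $m$. For any indices $b_j$ and scales $\kappa_j>0$, the code $(F_{b_j}(\kappa_jU_j)A_j)_j$ is an $L^2$ limit of support-preserving RSAE codes of degree $2B(m+3)$.*

*Proof.* For $\epsilon>0$, $R>1$ and $t\ge0$, put
$$G_b(t)=\frac{t\,F_b(t)}{(\epsilon+t)(1+\epsilon t)^2},\qquad G(t)=\sum_{b=1}^BG_b(t/R^b),\qquad\widehat S_j=R^{b_j}\kappa_jU_j.$$
Each $G_b$ is bounded and tends to zero at $0$ and at $\infty$. Hence, for $u>0$, $G(R^bu)\to G_b(u)$ boundedly as $R\to\infty$. Also $0\le G_b\le F_b$, and $G_b\to F_b$ on $(0,\infty)$ as $\epsilon\downarrow0$. Choosing first $\epsilon$ and then $R$, we can make $(G(\widehat S_j)A_j)_j$ arbitrarily close in $L^2$ to the given code.

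It remains to write $G(t)\mathbf 1\{t>0\}$ in the form (1). Over a common denominator, $G=tN/V$, where $V$ has nonnegative coefficients, $V(0)>0$, and $N>0$ on $[0,\infty)$. Since $G$ vanishes at infinity, $\deg(tN)<\deg V\le B(m+3)$.

Let $-x_1,\dots,-x_l$ be the negative real roots of $N$, with multiplicity, and put $E(t)=\prod_i(t+x_i)$. Then $NE\ge0$ on $\mathbb R$, and $VE$ has nonnegative coefficients and a positive constant term. Thus
$$r(t)=\frac{tN(t)E(t)}{V(|t|)E(|t|)}$$
is safe, has degree at most $2B(m+3)$, and satisfies $[r(t)]_+=G(t)\mathbf 1\{t>0\}$. ∎

The next lemma removes the dependence on the number of thresholds.

**Lemma A.4 (Exact mixtures for all shifts).** *Let $\Delta\ge1$, $0<\eta\le1$ and $n\ge1$. Let $F(s)=s\,p(y(s))$, where $\deg p\le n$ and $1/2\le p\le3/2$ on $[0,1]$. There are $B\le C(\Delta,\eta)\,n$ profiles $F_b$ of degree $2n+2$ with the following property. For each $\theta\in[1/\Delta,1]$ there is a random pair $(b,\kappa)$, with $\kappa>0$, such that for all $u>0$,*
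$$\mathbb E\,F_b(\kappa u)=F(\theta+u),\qquad\operatorname{Var}F_b(\kappa u)\le\eta(\theta+u)^2.$$

*Proof.* Put $\delta=\eta/(32\Delta^2)$, $\epsilon=\delta/5$ and $H(u)=1/(1+u^4)$.

*Step 1: An integral representation.* Let $\Sigma$ be the closed sector $|\arg u|\le\pi/4$, and let $\Sigma_t$ be its open $t$-neighborhood. Let $\mathcal H$ be the real Banach space of functions that are analytic on $\Sigma_{1/8}$, real on $[0,\infty)$, and satisfy
$$\|e\|_{\mathcal H}=\sup_{\Sigma_{1/8}}(1+|u|)|e(u)|<\infty.$$
For $e\in\mathcal H$ and $u>0$, integrate $4w^3e(w)/(w^4-u^4)$ around $\Sigma$. The only pole inside is $w=u$, with residue $e(u)$, and the arc at infinity contributes nothing. On the boundary rays $w=xe^{\pm i\pi/4}$ we have $w^4=-x^4$, and the two values of $e$ are conjugate. Hence
$$e(u)=\int_0^\infty H(u/x)\,d\nu(x),\qquad d\nu(x)=-\frac4\pi\operatorname{Im}e(xe^{i\pi/4})\,\frac{dx}x.$$
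Since $e(0)$ is real, Cauchy's estimate gives $|\operatorname{Im}e(xe^{i\pi/4})|\le8\|e\|_{\mathcal H}\min\{x,1/x\}$. Thus
$$\|\nu\|_{\rm TV}\le C\|e\|_{\mathcal H}.\tag{10}$$

*Step 2: Expansion in the threshold.* Write $F(s)=p(0)s+E(s)$. The points $\pm i$ are at distance $1/\sqrt2$ from $\Sigma$, so $|y(s)|\le C(1+|s|)^{-2}$ on $\Sigma_{1/4}$. By (6), $|E(s)|\le C^n/(1+|s|)$ there.

Put $\theta(\omega)=(1+\cos\omega)/2$ and $f_\omega(u)=F(\theta(\omega)+u)$. If $|\operatorname{Im}\omega|\le1/10$, then $\theta(\omega)$ is within $1/8$ of $[0,1]$. Since $\Sigma$ is a convex cone, $\theta(\omega)+u\in\Sigma_{1/4}$ for all $u\in\Sigma_{1/8}$. Shifting the contour in the formula for the Fourier coefficients gives
$$E(\theta(\omega)+u)=\sum_{l\ge0}e_l(u)\cos l\omega,\qquad\|e_l\|_{\mathcal H}\le C^n\exp(-l/10).$$
Define
$$\Pi(\omega)(u)=p(0)(\theta(\omega)+u)+\sum_{l\le N}e_l(u)\cos l\omega.$$
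By (10), we can choose $1\le N\le C(n+\log(1/\epsilon))$ so that, for every real $\omega$, the remainder $f_\omega-\Pi(\omega)$ has a representation as in Step 1 with $\|\nu\|_{\rm TV}\le\epsilon$.

*Step 3: A grid of shifts.* Choose $O(N/\epsilon)$ points $\omega_i\in[0,\pi]$ such that every point of $[0,\pi]$ is within $\epsilon/N$ of one of them. Let $\mathcal G$ consist of the functions $1$, $u$ and all $f_{\omega_i}$. Each $G\in\mathcal G$ satisfies $0\le G(u)\le\frac32(1+u)$ on $[0,\infty)$.

For functions on $(0,\infty)$, define
$$\|f\|_\circ=\inf\Big\{\sum_{G\in\mathcal G}|w_G|+\|\nu\|_{\rm TV}:\ f=\sum_{G\in\mathcal G}w_GG+\int H(\cdot/x)\,d\nu(x)\Big\}.$$
This is a norm on the space where it is finite, because $|f(u)|\le\frac32(1+u)\|f\|_\circ$. By Step 1 the coefficients of $\Pi$ lie in this space. So $\Gamma=\max_\omega\|\Pi(\omega)\|_\circ$ is finite.

Bernstein's inequality states that $\|T'\|_\infty\le N\|T\|_\infty$ for a trigonometric polynomial $T$ of degree $N$ (DeVore and Lorentz, 1993, Chapter 4). Composing $\Pi$ with linear functionals of norm one and using the Hahn–Banach theorem, we get
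$$\|\Pi(\omega)-\Pi(\omega')\|_\circ\le N\Gamma|\omega-\omega'|.$$
At grid points, $\|\Pi(\omega_i)\|_\circ\le\|f_{\omega_i}\|_\circ+\epsilon\le1+\epsilon$. Since $\Pi$ is even, it follows that $\Gamma\le1+\epsilon+\epsilon\Gamma$, so $\Gamma\le2$. If $\omega_i$ is a grid point nearest to $\omega\in[0,\pi]$, then
$$\|f_\omega-f_{\omega_i}\|_\circ\le\epsilon+2\epsilon+\epsilon<\delta.\tag{11}$$

*Step 4: A positive mixture.* We use three families of profiles:

1. $2(1+u)\pm G(u)$, for $G\in\mathcal G$;
2. $2\pm H(u)$;
3. $\big(f_{\omega_i}(u)-\delta(4+2u)\big)/(1-2\delta)$, for those $i$ with $\theta(\omega_i)\ge1/(2\Delta)$.

The first two families are positive on $[0,\infty)$. So is the third, because there $f_{\omega_i}(u)\ge(1+u)/(4\Delta)>\delta(4+2u)$. The denominators are $1$, $1+u^4$ and $(1+(\theta(\omega_i)+u)^2)^n$, all with nonnegative coefficients. The degrees are at most $2n+2$, and there are $O(N/\epsilon)\le C(\Delta,\eta)n$ profiles.

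Let $\theta=\theta(\omega)\ge1/\Delta$. The nearest grid point satisfies $\theta(\omega_i)\ge\theta-\epsilon/2\ge1/(2\Delta)$. By (11), $f_\omega-f_{\omega_i}$ has a representation $(w,\nu)$ with $\sum_G|w_G|\le\delta$ and $\|\nu\|_{\rm TV}\le\delta$. Draw a profile as follows.

- With probability $\delta$, use family 1 with $\kappa=1$. Choose $G$ with conditional probability $|w_G|/\delta$, with the sign of $w_G$.
- With probability $\delta$, use family 2. Choose $x$ according to $|\nu|/\delta$, with the sign of $\nu$ at $x$, and set $\kappa=1/x$.
- With probability $1-2\delta$, use member $i$ of family 3 with $\kappa=1$.

In the first two cases, split any unused probability equally between the two signs of one fixed member, with $\kappa=1$. The mean is then
$$\delta(4+2u)+(f_\omega-f_{\omega_i})(u)+f_{\omega_i}(u)-\delta(4+2u)=F(\theta+u).$$
Every outcome lies in $(0,4(1+u)]$, and one fixed outcome has probability at least $1-2\delta$. The variance is therefore at most
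$$32\delta(1+u)^2\le32\delta\Delta^2(\theta+u)^2=\eta(\theta+u)^2.\qquad∎$$

**Lemma A.5 (Independent rounding).** *Let $\tilde z$ be a square-integrable random code whose coordinates are independent given $Y$, with conditional mean $\bar z$. Averaging over the extra randomness,*
$$\mathbb E\,\mathcal R(\tilde z)=\mathcal R(\bar z)+\sum_j\mathbb E\operatorname{Var}(\tilde z_j\mid Y).$$

*Proof.* Expand $\|(Y-D\bar z)-\sum_jd_j(\tilde z_j-\bar z_j)\|_2^2$. Every cross term has conditional mean zero, and $\|d_j\|_2=1$. ∎

**Proof of Theorem 2(b).** Part (a) covers $K=1$, so we may assume that the baseline is JumpReLU and $\beta=0$. The code in (9) is
$$\bar z_j=\alpha F(\theta_j+U_j)A_j,\qquad F(s)=s(1+\lambda\psi(s)).$$
The function $F$ satisfies the hypotheses of Lemma A.4 with $n=20L$.

Each of the $K$ functions $F(\theta_j+\cdot)$ is a profile of degree $2n+1$. Lemma A.3 and (9) give (3) at degree $2K(2n+4)\le88KL$.

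For the second bound, apply Lemma A.4 with $\eta=\min\{1,g_0/(8\zeta^2)\}$. Draw a pair $(b_j,\kappa_j)$ for each feature, independently of the other features and of $Y$. Put $\tilde z_j=\alpha F_{b_j}(\kappa_jU_j)A_j$. By Lemma A.5,
$$\mathbb E\,\mathcal R(\tilde z)\le\mathcal R(\bar z)+\eta\sum_j\mathbb E(z_j^{\rm A})^2\le\mathcal R(\bar z)+\tfrac18g_0k.$$
Some deterministic choice of the pairs therefore gains at least $\frac{17}8g_0k$ over $z^{\rm A}$. Lemma A.3 now gives (3) at degree $2B(2n+5)\le C_1L^2$. ∎

**Remark A.6 (Ordinary rational functions).** If no degree bound is wanted, the absolute value can be removed. For odd $N$, use the approximant of Newman (1964) type
$$v_N(t)=t\,\frac{(1+t)^N-(1-t)^N}{(1+t)^N+(1-t)^N}.$$
It is nonnegative, has no real poles, converges pointwise to $|t|$, and satisfies $v_N(t)\ge t$ for $t\ge1$.

Let $r=P/Q(|\cdot|)$ be any activation constructed above. Then $r_N=P/Q(v_N)$ is an ordinary rational function without real poles, and it has the same sign as $r$. Moreover $[r_N]_+\le[r]_++\max_{[0,1]}P$. By dominated convergence, the strict inequality (3) holds for $r_N$ when $N$ is large. For TopK, the map $s\mapsto s/\tau-1$ can then be absorbed into $r_N$, which leaves the encoder unchanged.

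### A.4 Featurewise Advantage

**Proof of Theorem 3.** Inequality (5) holds for families $(\psi_j)$, with the same proof. Let $(\phi_j)$ be a family satisfying the featurewise version of (2).

The class $\Phi_L$ contains a $1/32$-net in the uniform norm with at most $e^{CL}$ elements. To see this, round the values of each function to multiples of $1/200$ on a grid of mesh $1/(200L)$ in $\arctan s$. Successive rounded values differ by boundedly many steps, so at most $e^{CL}$ sequences occur. Choose one function for each sequence.

Replace each $\phi_j$ by a nearest element of the net, and apply Lemma A.2 to that element with $n=30L$. The total error is at most $1/32+\pi^2/120<1/8$. We obtain a family $(\psi_j)$ that satisfies (8), and hence (9), and has at most $e^{CL}$ distinct members.

If $\beta=0$, apply Lemma A.4 to each distinct function $s(1+\lambda\psi_j(s))$, and take the union of the resulting profiles. Round as in the proof of Theorem 2(b), and apply Lemma A.3.

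If $\beta=\tau=1$, apply Lemma A.3 directly to the profiles $(\epsilon+u)(1+\lambda\psi_j(1+u))$, and let $\epsilon\downarrow0$.

In both cases the degree is at most $e^{CL}L^2$ times a constant depending only on $\Delta$ and $\zeta^2/g_0$. ∎

### A.5 Degree Lower Bounds

Let $r$ have degree $n\ge1$, and be either safe or an ordinary rational function without real poles. On each half-line, the numerator of $r'$ has degree at most $2n-1$. Therefore
$$\mathbb R\text{ splits into at most }4n\text{ intervals on which }r\text{ is monotone.}\tag{12}$$
The same holds for any truncation of $[r]_+$.

#### A block with prescribed residual signs

Fix $\varepsilon\in\{\pm1\}^m$. Let $I$ be uniform on $\{1,\dots,m\}$, and put $s_i=2+i/m$. Work in $\mathbb R^{m+1}$ with basis $e_0,\dots,e_m$. Define
$$Y_0=s_I,\qquad d_0=e_0,\qquad S_0=Y_0,$$
$$Y_i=2-3(I-i)^2,\qquad d_i=\frac{e_i-\varepsilon_ie_0}{\sqrt2},\qquad S_i=\frac{Y_i}{\sqrt2}\qquad(1\le i\le m).$$
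All thresholds equal $1$. Exactly two features are active, with $z_0^0=s_I$ and $z_I^0=\sqrt2$. The data lie on a parabola, so every affine function of $Y$ is a polynomial of degree at most two in $I$.

**Lemma A.7 (Gain in one block).** *The residual $e=Y-Dz^0$ satisfies $d_0^{\mathsf T}e=\varepsilon_I$ and $d_I^{\mathsf T}e=0$. For every nonnegative code $z$,*
$$\|e\|_2^2-\|Y-Dz\|_2^2\le2\varepsilon_I\big(\min\{z_0,4\}-s_I\big).$$

*Proof.* We have $e=\varepsilon_Ie_0+e_I+\sum_{i\notin\{0,I\}}Y_ie_i$, which gives the two identities. For $i\notin\{0,I\}$ we have $Y_i\le-1$, so
$$d_i^{\mathsf T}e=(Y_i-\varepsilon_i\varepsilon_I)/\sqrt2\le0.$$
By convexity, the gain is at most $2\sum_j(d_j^{\mathsf T}e)(z_j-z_j^0)\le2\varepsilon_I(z_0-s_I)$. This proves the claim unless $z_0>4$ and $\varepsilon_I=1$.

In that case, note that $(Y_i-z_i/\sqrt2)^2\ge Y_i^2$ for $i\notin\{0,I\}$. The gain is therefore at most $2$, and $2\le2(4-s_I)$. ∎

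Take $k/2$ independent blocks in orthogonal coordinate subspaces. Exactly $k$ scores exceed $1$, so the TopK and JumpReLU codes coincide and $c=0$. We will choose the signs so that $\sum_i\varepsilon_i$ and $\sum_i\varepsilon_is_i$ each sum to zero over the blocks. By Lemma A.7, the linear term in the risk of every code $\alpha(S_j-\beta)A_j$, expanded about $z^0$, then vanishes. Hence $z^{\rm A}=z^0$.

We have $Z_J\le3$. Each block has two active unit columns, so $\|DX\|_2^2\le2\|X\|_2^2$ for every $X$ supported on the active set. Thus Assumption 1 holds, even featurewise, with $\zeta=3$ and $q_0=18$.

The product $Z_JR_J$ equals $s_I\varepsilon_I$ on feature $0$ of a block, and zero on the other active feature. Interpolate the signs $\varepsilon_i$ at the points $s_i$, linearly in $\arctan s$, and extend by constants. The resulting function lies in $\Phi_{20m}$. So the featurewise quantities satisfy $a\ge1$ and $L\le20m$.

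**Proof of Theorem 4(a).** Give every block the signs $(+,-,-,+)$, repeated periodically. The two required sums vanish on each period. Now $Z_JR_J$ is a function of $S_J$ alone, so $a\ge1$ and $L\le20m$ also hold in the pooled sense. Since $|Z_JR_J|\le3$, the conditions (4) hold with absolute constants.

Consider any affine encoder, and condition on all blocks but one. In the remaining block, $\min\{z_0,4\}=v(I)$, where
$$v(x)=\min\{[r(q(x))]_+,4\}$$
for some polynomial $q$ of degree at most two. By (12), $v$ has at most $8n$ monotone pieces, so its total variation is at most $32n$.

The partial sums of $\varepsilon$ lie in $\{-1,0,1\}$, and the full sum is zero. Summation by parts gives $\sum_i\varepsilon_iv(i)\le32n$. By Lemma A.7, the expected gain of the block is at most $64n/m$. Summing over the $k/2$ blocks gives $\gamma\le32n/m$. ∎

**Proof of Theorem 4(c).** Use each sign vector in $\{\pm1\}^m$ in equally many blocks. The two required sums vanish by symmetry. Put $v=\min\{[r]_+,4\}$, which is now common to all blocks. Conditioning as above and using Lemma A.7, we obtain
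$$\gamma\le\frac1m\,\mathbb E_\varepsilon\sup_{\deg q\le2}\sum_{i=1}^m\varepsilon_i\,v(q(i)),\tag{13}$$
where $\varepsilon$ is uniform on $\{\pm1\}^m$.

Round $v$ down to a multiple of $1/m$. This changes the right side of (13) by at most $1/m$. By (12), the rounded function is constant between $O(nm)$ breakpoints. Its values at $q(1),\dots,q(m)$ are thus determined by the signs of $O(nm^2)$ affine functions of the three coefficients of $q$. An arrangement of $N$ planes in $\mathbb R^3$ has $O(N^3)$ faces, so $O(n^3m^6)$ value vectors occur. Each has norm at most $4\sqrt m$.

For $N$ vectors $x$ of norm at most $R$, one has $\mathbb E_\varepsilon\max_x\langle\varepsilon,x\rangle\le R\sqrt{2\log N}$ (Massart, 2000). Hence (13) gives $\gamma\le C\sqrt{\log(2nm)/m}$, which is the claim. ∎

#### Many thresholds

We use a residual whose frequency increases with the score. Its shifts remain nearly orthogonal under rescaling, so one part of the activation can serve only a few thresholds.

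**Proof of Theorem 4(b).** *Step 1: The instance.* Put
$$\chi(s)=\sin(2\pi ms^2)\,\mathbf 1\{3\le s\le4\}.$$
Let $S_1,\dots,S_M$ be independent and uniform on $[0,4]$, and let $Y=(S_j,\,S_j+\chi(S_j))_{j\le M}\in\mathbb R^{2M}$. The encoder reads the first coordinate of each pair, and $d_j$ is the unit vector of the second. Assign each of the thresholds $1+i/m$, $1\le i\le K$, to $M/K$ features. Then $\Delta\le2$ and $M/2\le k\le M$.

Since $\int_3^4s\chi(s)\,ds=0$, we have $z^{\rm A}=z^0$. The decoder columns are orthonormal, $Z_J\le4$, and $Z_JR_J=S_J\chi(S_J)=\ell$. Also
$$a\ge\frac14\int_3^4s|\chi(s)|\,ds=\frac7{4\pi}.$$
So Assumptions 1 and 2, and the conditions (4), hold with absolute constants.

Let $\phi$ be $2\chi$ clipped to $[-1,1]$. It lies in $\Phi_{Cm}$. Substituting $x=s^2$ shows that
$$\mathbb E_*[\phi(S_J)\ell]=\Big(\frac\pi6+\frac{\sqrt3}4\Big)a>\frac78a.$$
Hence $L\le Cm$.

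*Step 2: Many thresholds must gain.* Consider a support-preserving RSAE with gain at least $\gamma k$. Write $\widehat S_j=x_j+h_j(S_j-\theta_j)$. Here $h_j\ne0$, because $A_j$ is not constant. Put $v=\min\{[r]_+,5\}$ and
$$\Gamma_j=\int_3^4\chi(s)\,v\big(x_j+h_j(s-\theta_j)\big)\,ds\le5.$$
The target $S_j+\chi(S_j)$ lies in $[0,5]$, so truncating the code at $5$ cannot increase the error. The gain of feature $j$ is therefore at most
$$2\,\mathbb E\big[\chi(S_j)(v(\widehat S_j)-S_j)\big]=\Gamma_j/2.$$
The average of the $\Gamma_j$ is thus at least $\gamma$, and at least a fraction $\gamma/10$ of them are at least $\gamma/2$. Select at least $\gamma K/10$ such features with distinct thresholds. Group the selected features by the triple
$$\big(x_j,\ \operatorname{sign}h_j,\ \lfloor\log_2|h_j|\rfloor\big).$$

*Step 3: There are at most $Cn/(\gamma m)$ groups.* We may assume that $\gamma m$ exceeds a large absolute constant. Otherwise $\gamma^6Km\le(\gamma m)^2$ is bounded and the theorem is trivial.

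Let $\mathcal W_j=\{x_j+h_j(s-\theta_j):3<s<4\}$. The function $s\mapsto\int_3^s\chi$ is bounded by $C/m$. Integration by parts gives
$$\Gamma_j\le\frac Cm\big(5+\operatorname{TV}_{\mathcal W_j}v\big).$$
Every selected feature therefore has $\operatorname{TV}_{\mathcal W_j}v\ge\gamma m/C$.

The finitely many sign changes of $r$ cut the line into open intervals. By support preservation, $r$ is positive almost everywhere on the image of $(\theta_j,4)$ and nonpositive on the image of $(0,\theta_j)$. Hence $\mathcal W_j$ lies in one of these intervals, and $x_j$ is an endpoint of that interval.

If $l=\lfloor\log_2|h_j|\rfloor$, the distance from $x_j$ to any point of $\mathcal W_j$ lies in $[2^l,6\cdot2^l)$. A given point is compatible with at most two endpoints. Each endpoint determines the sign of $h_j$ and allows at most three values of $l$. So one window from each group covers any point at most six times. By (12), $v$ has total variation at most $20n$. The bound on the number of groups follows.

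*Step 4: Each group has at most $C\gamma^{-4}$ members.* Fix a group with triple $(x,\pm,l)$ and $N$ members. Put
$$\kappa_j=2^l/|h_j|\in(1/2,1],\qquad\chi_j(t)=\kappa_j\,\chi(\theta_j+\kappa_jt).$$
Each $\chi_j$ is supported in $[1,6]$, and $\Gamma_j=\int_1^6v(x\pm2^lt)\chi_j(t)\,dt$.

For every interval $E\subset[0,6]$ and all real $u,w$,
$$\Big|\int_Ee^{i(ut^2+wt)}\,dt\Big|\le C(1+|u|+|w|)^{-1/2}.\tag{14}$$
This follows from van der Corput's estimates (Stein, 1993, Chapter VIII) and the trivial bound $6$. The first-derivative estimate gives $C/|w|$ when $|w|\ge24|u|$, and the second-derivative estimate gives $C|u|^{-1/2}$ otherwise.

On the intersection of their supports, $\chi_j\chi_{j'}$ is a combination of two cosines, with coefficients at most $1/2$ in absolute value and phases
$$2\pi m\big[(\theta_j+\kappa_jt)^2\pm(\theta_{j'}+\kappa_{j'}t)^2\big].$$
For the sum, the coefficient of $t^2$ is at least $\pi m$. For the difference, the coefficients of $t^2$ and $t$ are $2\pi m(\kappa_j^2-\kappa_{j'}^2)$ and $4\pi m(\theta_j\kappa_j-\theta_{j'}\kappa_{j'})$.

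The quantity $\theta=(\theta\kappa)/\sqrt{\kappa^2}$ is a Lipschitz function of $(\theta\kappa,\kappa^2)$ on $[1/2,2]\times[1/4,1]$. One of these last two coefficients therefore has absolute value at least $m|\theta_j-\theta_{j'}|/C$. Since $|\theta_j-\theta_{j'}|\le1$, (14) gives
$$|\langle\chi_j,\chi_{j'}\rangle|\le C\big(1+m|\theta_j-\theta_{j'}|\big)^{-1/2}.$$
The numbers $m\theta_j$ are distinct integers, so $\|\sum_j\chi_j\|_{L^2}^2\le CN^{3/2}$. By Cauchy–Schwarz,
$$\frac{N\gamma}2\le\sum_j\Gamma_j\le5\sqrt5\,\Big\|\sum_j\chi_j\Big\|_{L^2}\le CN^{3/4}.$$
Hence $N\le C\gamma^{-4}$.

Steps 2–4 give $\gamma K/10\le C\gamma^{-4}\,n/(\gamma m)$, that is, $n\ge\gamma^6Km/C$. ∎
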